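\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{pr}{Problem}
\newtheorem*{definition}{Definition}

\newcommand{\Nop}{N^{\mathrm{op}}}
\newcommand{\rtop}{r_{\mathrm{top}}}
\newcommand{\Ttop}{T_{\mathrm{top}}}
\newcommand{\rjam}{r_{\mathrm{jam}}}

\title{Minimum-time exit control for congested urban areas with concave fundamental diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exit control of a unidirectional urban area described by the 2D-LWR model. Every flow line runs from an entry to an exit, the fundamental diagram is concave in the density and piecewise continuous in space, and the entry demand is at least the target flow. Tumash, Canudas-de-Wit and Delle Monache proposed a constant exit supply that brings congested traffic asymptotically to the congested equilibrium whose flow lies $\epsilon>0$ below the bottleneck capacity. We prove, for the nonlinear equation, that closing the exit for an explicit time before applying this supply gives convergence from every initial state, also for $\epsilon=0$. On each flow line, if the equilibrium can be reached at all, a control of this one-switch form reaches it in minimum time. For $\epsilon>0$ we give a formula for the minimum time when the diagram is differentiable at the equilibrium. For $\epsilon>0$ we also show that its worst case over initial states and demands is the travel time of a vehicle plus that of a backward wave, and that a control using only network data guarantees this time. For $\epsilon=0$ we determine the best possible worst-case decay of the error, up to a time shift.
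\end{abstract}

\section{INTRODUCTION}

When a district of a city is congested, an operator wants to restore the largest flow that its streets can carry, and to do so quickly. The standard macroscopic description of one road is the LWR conservation law \cite{LW,Ric}. For a whole district, one may aggregate the traffic into reservoirs, as in perimeter control \cite{GHR}, or keep the spatial structure and pose a conservation law in the plane. The second choice gives the 2D-LWR model \cite{Mol}, in which the network enters through a direction field and a space-dependent fundamental diagram (FD).

For this model, Tumash, Canudas-de-Wit and Delle Monache \cite{TCD} reduce the dynamics to one equation per flow line. They fix the exit supply at $\epsilon>0$ below the smallest capacity on the line. Their Theorem~1 states that the density then tends in $L_2$ to the congested equilibrium with this flow. It assumes the Greenshields FD, a large constant demand and an initial density above the target. Its Lyapunov argument is carried out after linearising the flux, and the maximal throughput itself, $\epsilon=0$, is excluded.

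Several other results bear on this problem. The same authors designed boundary controllers that track time-dependent targets, on a road with a triangular FD \cite{TAC} and in the plane \cite{VSL}. Lyapunov designs for a space-independent flux are given in \cite{Bla,Vai}. Pozza \cite[Theorem~5.3]{Poz} proved finite-time convergence for convex Hamilton--Jacobi equations on networks with a constant supercritical flux limiter. This corresponds to the constant control with $\epsilon>0$, so we do not claim finite-time convergence in that case as new; the cited theorem does not give the time. For space-independent fluxes, attainable profiles are described in \cite{AM}, and minimum times for steering small solutions to constants from both ends in \cite{ZLH}. The flux through a junction is optimised with respect to integral costs in \cite{CS,ACCG}. To our knowledge, the minimum time for exit control of a heterogeneous road has not been determined, nor has the best achievable rate at $\epsilon=0$.

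In this paper we treat both questions. The FD is concave and piecewise continuous in space, so lane drops are allowed. The demand may vary in time but must be at least the target flow, as is necessary for the target to be maintained. Our control closes the exit once and then applies the supply of \cite{TCD}. On each flow line we prove the following.
\begin{itemize}
\item The state converges to the target from every initial density, for every $\epsilon\ge0$. With a long enough closure, the worst-case error is the best possible up to a time shift (Theorem~\ref{th:conv}). For the Greenshields FD with $\epsilon=0$ and one interior bottleneck of power type, the decay is finite-time, exponential or algebraic, with explicit exponents (Corollary~\ref{cor:rates}).
\item Whenever the target is reachable, a one-switch control is time-optimal among all measurable controls. For $\epsilon>0$ the worst-case minimum time has a closed form. If the FD is also differentiable at the target, we find the optimal switching time for each initial state (Theorem~\ref{th:time}).
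\item The closure cannot be omitted. If the road widens after the bottleneck, the constant control needs a time of order at least $1/\epsilon$ from a free-flow state, and fails for $\epsilon=0$ (Proposition~\ref{prop:slow}).
\end{itemize}
Corollary~\ref{cor:2d} gives the consequences for the whole area. The proofs use the vehicle count of Newell and Daganzo \cite{New,Dag}, which is also the tool of \cite{TAC}.

\section{Motivation}

\subsection{2D-LWR model}

In a bounded domain $\mathcal D$ with direction field $\vec d_\theta=(\cos\theta,\sin\theta)$, the density obeys
\begin{equation}\label{eq:2d}
\partial_t\rho+\nabla\cdot\big(\Phi(x,y,\rho)\,\vec d_\theta(x,y)\big)=0 .
\end{equation}
The FD $\Phi$ vanishes at $\rho=0$ and $\rho=\rho_{max}$, and its maximum is the capacity $\phi_{max}$. Demand and supply are $D(\rho)=\max_{\rho'\le\rho}\Phi(\rho')$ and $S(\rho)=\max_{\rho'\ge\rho}\Phi(\rho')$. The example used in \cite{TCD} is the Greenshields FD
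\begin{equation}\label{eq:green}
\Phi=v_{max}\,\rho\,(1-\rho/\rho_{max}),\qquad \phi_{max}=v_{max}\rho_{max}/4 .
\end{equation}

\subsection{2D problem as a set of 1D problems}

As in \cite{TCD}, we assume coordinates $(\xi,\eta)$ in which each flow line is a segment of constant $\eta$; see Section~\ref{sec:coord}. Until that section we fix one line, omit $\eta$, and let $\xi\in[0,L]$. The problem is
\begin{equation}\label{eq:1d}
\left\{
\begin{aligned}
&\partial_t\rho+\partial_\xi\Phi(\xi,\rho)=0,\qquad \rho(\xi,0)=\rho_0(\xi),\\
&\phi_{in}(t)=\min\{D_{in}(t),S(\rho(0+,t))\},\\
&\phi_{out}(t)=\min\{D(\rho(L-,t)),u(t)\}.
\end{aligned}\right.
\end{equation}
The initial density $\rho_0\in[0,\rho_{max}]$, the demand $D_{in}\ge0$ and the control $u\in[0,\infty]$ are measurable. We always assume:
\begin{itemize}
\item[(A1)] $\Phi(\xi,\cdot)$ is concave and $V$-Lipschitz on $[0,\rho_{max}(\xi)]$ and vanishes at both ends, with $\rho_{max}\le R$.
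\item[(A2)] Finitely many \emph{nodes}, including $0$ and $L$, cut $[0,L]$ into pieces on which $\rho_{max}$ and $\Phi$ are continuous up to the end points. The smallest capacity $C=\min\phi_{max}$, with both one-sided values counted at the nodes, is positive.
\end{itemize}
A point $\xi^*$ where $C$ is attained is a \emph{bottleneck}. We write $\rho(t)$ for $\rho(\cdot,t)$, and likewise for other functions. Inequalities between densities hold for each stated $t$ and a.e.\ $\xi$. The norm of $L_p(0,L)$ is $\|\cdot\|_p$.

\subsection{Vehicle count}

Let $N_0(\xi)=\int_\xi^L\rho_0$. A Lipschitz function $Y(\xi,t)$ is a \emph{subsolution} if
\[
0\le -Y_\xi\le\rho_{max},\qquad Y_t\le\Phi(\xi,-Y_\xi)\qquad\text{a.e.}
\]
It is \emph{feasible} if, in addition,
\[
Y(\cdot,0)\le N_0,\qquad \tfrac{d}{dt}Y(0,t)\le D_{in}(t),\qquad \tfrac{d}{dt}Y(L,t)\le u(t)\qquad\text{for a.e. }t .
\]
The gradients of two Lipschitz functions agree a.e.\ on the set where the functions agree. Hence both classes are closed under finite maxima and minima.

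\begin{definition}
The \emph{count} $N$ is the largest feasible function, and the solution of \eqref{eq:1d} is $\rho=-N_\xi$.
\end{definition}

This is the variational description of kinematic waves \cite{Dag}, with $D_{in}$ and $u$ acting as flux limiters \cite{IM}. By definition, $N$ is nondecreasing with respect to $N_0$ and $u$. The next two statements are of a standard type, and we prove them in the form that we need.

\begin{lemma}\label{lem:exist}
The count exists and satisfies $N(\cdot,0)=N_0$ and $N_t=\Phi(\xi,\rho)\ge0$ a.e. Any function that is feasible for $t\le T$ is at most $N$ for $t\le T$.
\end{lemma}

\begin{proof}
The time-independent function $N_0$ is feasible. If $Y$ is feasible, so is $\max_{s\le t}Y(\xi,s)$, whose time derivative vanishes where it differs from $Y$. It therefore suffices to consider feasible $Y\ge N_0$ with $Y_t\ge0$. These are equi-Lipschitz, so their supremum $N$ is the locally uniform limit of an increasing sequence of them. The constraints on the derivatives are closed and convex and pass to weak limits. Thus $N$ is feasible. A function feasible up to time $T$ remains feasible if it is frozen after $T$, which proves the last claim.

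The equation follows by Perron's argument \cite{Ish}. Suppose that $0\le N_t<\Phi(\xi,\rho)$ at a point of differentiability $P_0$ with $t>0$, away from the nodes. Then $0<\rho<\rho_{max}$ there. For small $\lambda>0$ and then small $a>0$, the function
\[
N(P_0)+\nabla N(P_0)\cdot(P-P_0)+\lambda\,(a/2-|P-P_0|)
\]
is a subsolution in the disc $|P-P_0|\le a$. It is below $N$ on the circle and above $N$ at $P_0$. Taking its maximum with $N$ in the disc contradicts the maximality of $N$.
\end{proof}

\begin{proposition}\label{prop:entropy}
Let $\Phi$ be smooth, with $\Phi_{\rho\rho}<0$, on each closed piece. Let $\hat\rho\in[0,\rho_{max}]$ be a weak solution of \eqref{eq:1d} with one-sided limits in $\xi$ for $t>0$. Suppose that it satisfies the entropy condition $\hat\rho(\xi-,t)\le\hat\rho(\xi+,t)$ inside the pieces, and that the flow through each inner node is the minimum of the upstream demand and the downstream supply. Then $\hat\rho=-N_\xi$.
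\end{proposition}

\begin{proof}
Define $\hat N$ by $\hat N_\xi=-\hat\rho$, $\hat N_t=\Phi(\xi,\hat\rho)$ and $\hat N(\cdot,0)=N_0$. It is feasible, so $m(t)=\max_\xi(N-\hat N)\ge0$. Since $m$ is Lipschitz and $m(0)=0$, it suffices to show that $m'\le0$ a.e.

We use the following local fact \cite[Section~3]{Daf}. For $\xi$ inside a piece and $t>0$, solve $\dot\gamma=\Phi_\rho(\gamma,\varrho)$, $\dot\varrho=-\Phi_\xi(\gamma,\varrho)$ backwards from $(\gamma,\varrho)(t)=(\xi,\hat\rho(\xi-,t))$. As long as $\gamma$ stays in the piece, both traces of $\hat\rho$ on $\gamma$ equal $\varrho$ at a.e.\ time. Along $\gamma$, concavity then gives
\[
\tfrac{d}{ds}\hat N=\Phi(\gamma,\varrho)-\varrho\dot\gamma=\max_{\rho'}\{\Phi(\gamma,\rho')-\rho'\dot\gamma\}\ge\tfrac{d}{ds}N .
\]
The last inequality follows by integrating along almost every translate of $\gamma$ and passing to the limit.

Let the maximum $m(t)$ be attained at $\xi$. If $\xi$ is not a node, we obtain $m(t)\le m(s)$ for $s<t$ close to $t$. The same holds at a node whose left trace has $\Phi_\rho>0$, or whose right trace has $\Phi_\rho<0$. Indeed, the curves $\gamma$ issued from nearby points on that side stay in the piece for a uniform time, and we pass to the limit. At any other node, $\frac{d}{dt}\hat N(\xi,t)$ is the minimum of the two adjacent capacities, with $D_{in}$ or $u$ in place of the missing one at $0$ or $L$. This minimum bounds $\frac{d}{dt}N(\xi,t)$ for a.e.\ $t$. In all cases $m'(t)\le0$ for a.e.\ $t$.
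\end{proof}

\section{Control design}

We first describe the steady states and compare solutions with them. We then solve the stabilisation and minimum-time problems on one line, and finally return to the plane.

\subsection{Case of straight lines}

\subsubsection{Steady states}

For $0<k\le C$, let $\rho_k^-(\xi)$ and $\rho_k^+(\xi)$ be the smallest and the largest root of $\Phi(\xi,\rho)=k$. Let $-c_k(\xi)$ be the right derivative of $\Phi(\xi,\cdot)$ at $\rho_k^+(\xi)$, and put
\[
\sigma_k(\xi)=\int_\xi^L\frac{dz}{c_k(z)}\in[0,\infty],\qquad Z_k(\xi,t)=kt+\int_\xi^L\rho_k^+(z)\,dz .
\]
Thus $Z_k$ is a subsolution that describes the congested steady state with flow $k$, and $\sigma_k(\xi)$ is the time that a backward wave needs to travel from the exit to $\xi$.

By concavity, $\rho_k^+$ is continuous and strictly decreasing in $k$, and tends to $\rho_{max}$ as $k\to0$. The speed $c_k$ is nonincreasing and left-continuous in $k$, and
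\begin{equation}\label{eq:speed}
(C-k)/R\le c_k\le V .
\end{equation}
Hence $\sigma_k$ is nondecreasing and left-continuous in $k$, and it is bi-Lipschitz in $\xi$ if $k<C$. In that case we call the curves $t-\sigma_k(\xi)=\mathrm{const}$ the \emph{$k$-characteristics}.

\subsubsection{Optimal equilibrium}

From now on we fix $\epsilon\in[0,C)$ and assume
\begin{itemize}
\item[(A3)] $D_{in}(t)\ge q$ for a.e.\ $t$, where $q=C-\epsilon$.
\end{itemize}

\begin{definition}
The \emph{desired state} is $\rho_d=\rho_q^+$, and its \emph{wave time} is $\tau=\sigma_q(0)$.
\end{definition}

For \eqref{eq:green} and $\epsilon>0$, this is the $\epsilon$-optimal state of \cite{TCD}. For $\epsilon=0$ it carries the maximal throughput. By \eqref{eq:speed}, $\tau\le LR/\epsilon$ if $\epsilon>0$, while $\tau$ may be infinite if $\epsilon=0$. We abbreviate $Z(t)=Z_q(\cdot,t)$ for $t\in\mathbb R$.

The approach to $\rho_d$ will be measured by the profile
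\begin{equation}\label{eq:fan}
F(\xi,t)=\rho^+_{\kappa(\xi,t)}(\xi),\qquad \kappa(\xi,t)=\sup\{k\in(0,q):\sigma_k(\xi)\le t\},
\end{equation}
where $\kappa=0$ and $F=\rho_{max}$ if the set is empty. It depends only on the FD and on $q$. It decreases to $\rho_d$ as $t\to\infty$, and $F(\xi,t)=\rho_d(\xi)$ exactly when $\sigma_q(\xi)\le t$. Therefore
\[
E_p(t)=\|F(t)-\rho_d\|_p,\qquad 1\le p<\infty,
\]
decreases to zero, and vanishes exactly when $t\ge\tau$.

\subsubsection{Comparison with the steady states}

\begin{lemma}\label{lem:char}
Let $Y$ be a subsolution. For $0<k<C$, the function $Y-Z_k$ is nonincreasing in time along every $k$-characteristic. Moreover, $w=Y-Z_q$ satisfies, for $0\le t_1\le t_2$,
\begin{align}
w(\xi,t_2)&\le\max\Big\{\max_{z\ge\xi}w(z,t_1),\ \max_{t_1\le t\le t_2}w(L,t)\Big\},\label{eq:back}\\
\min_\xi w(\xi,t_2)&\le w(L,t_1)\qquad\text{if }t_2-t_1\le\tau .\label{eq:forw}
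\end{align}
\end{lemma}

\begin{proof}
Concavity gives $\Phi(\xi,\rho)\le k+c_k(\rho_k^+-\rho)$. Thus $W=Y-Z_k$ satisfies $W_t\le c_kW_\xi$ a.e. In the bi-Lipschitz coordinates $(\xi,\zeta)$, with $\zeta=t-\sigma_k(\xi)$, this reads
\[
\partial_\xi\big[W(\xi,\zeta+\sigma_k(\xi))\big]=W_\xi-W_t/c_k\ge0\qquad\text{a.e.}
\]
The first claim follows for a.e.\ $\zeta$, and for all $\zeta$ by continuity.

Note that $Z_k\to Z_q$ locally uniformly as $k\uparrow q$. To prove \eqref{eq:back}, follow the $k$-characteristic backwards from $(\xi,t_2)$ until it meets $t=t_1$ or the exit, and let $k\uparrow q$. If $t_2-t_1<\tau$, then $\sigma_k(0)>t_2-t_1$ for $k<q$ close to $q$. The $k$-characteristic from $(L,t_1)$ is then still on the road at time $t_2$, and $k\uparrow q$ gives \eqref{eq:forw}. The case $t_2-t_1=\tau$ follows by continuity.
\end{proof}

\begin{lemma}\label{lem:order}
Let $0<k<q$ and $0\le r\le t$.
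\begin{itemize}
\item[(i)] If $u\ge k$ after time $r$, then $\rho(t)\le\rho_k^+$ on $\{\sigma_k\le t-r\}$.
\item[(ii)] If $\rho(r)\ge\rho_k^+$, then $\rho(t)\ge\rho_k^+$ on $\{\sigma_k\ge t-r\}$, whatever the control.
\item[(iii)] If $\rho_0\ge\rho_d$ and $u\le q$, then $\rho(t)\ge\rho_d$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W=N-Z_k$, so that $W_\xi=\rho_k^+-\rho$. Let $y(t)$ be the $k$-characteristic from $(L,r)$, continued by $0$ after it reaches the entry. For $t\ge r$ define
\[
\widetilde W(\xi,t)=\max_{y(t)\le z\le\xi}W(z,t)\quad\text{in case (i)},\qquad
\widetilde W(\xi,t)=\max_{\xi\le z\le y(t)}W(z,t)\quad\text{in case (ii)}.
\]
Set $\widetilde W=W$ if the range of $z$ is empty or $t<r$. The function $\widetilde W\ge W$ is Lipschitz; in case (ii) this uses that $W(r)$ is nonincreasing. Each claim is equivalent to $\widetilde W=W$.

Near a point where $\widetilde W>W$, the maximum is attained only at distance at least some $a>0$ from $\xi$. Hence $\widetilde W$ is locally independent of $\xi$. It is also locally nonincreasing in $t$. To see this, follow the $k$-characteristic backwards from a maximiser for a short time, less than $a/V$. It cannot cross $y$ and it moves by less than $a$, so it stays in the range of the maximum. Lemma~\ref{lem:char} then applies.

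On $\{\widetilde W>W\}$, the function $\widetilde W+Z_k$ therefore has density $\rho_k^+$ and time derivative at most $k\le D_{in}$. This set meets the exit only in case (i), at times when $k\le u$. Elsewhere $\widetilde W+Z_k=N$. So $\widetilde W+Z_k$ is feasible, and maximality gives $\widetilde W\le W$.

For (iii), take $W=N-Z_q$ and $\widetilde W(\xi,t)=\max_{z\ge\xi}W(z,t)$. These agree at $t=0$ and at the exit. Since $W(L,\cdot)$ is nonincreasing, \eqref{eq:back} shows that $\widetilde W$ is nonincreasing in $t$. We conclude as before.
\end{proof}

\subsubsection{Control design for straight lines}

\begin{pr}\label{pr:1}
Find an exit supply $u(t)$, computed from the network data alone, such that $\|\rho(t)-\rho_d\|_2\to0$ for every initial density and every demand satisfying (A3). Determine the best worst-case decay.
\end{pr}

We use the one-switch controls
\begin{equation}\label{eq:control}
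u_r(t)=\begin{cases}0,&t<r,\\ q,&t\ge r.\end{cases}
\end{equation}
The control of \cite{TCD} is $u_0$. Three closing times $0\le r_0\le\rtop\le\rjam$ will appear:
\[
r_0=\frac1q\max_{0\le\xi\le L}\int_\xi^L(\rho_d-\rho_0),\qquad
\rtop=\frac1q\int_0^L\rho_d,\qquad \rjam=\frac1q\int_0^L\rho_{max}.
\]
Only $r_0$ depends on the initial state. We denote by $N^r$ the count under $u_r$, and by $\Nop$ the count with the exit open, $u\equiv\infty$.

If $r\ge r_0$, then $Z(-r)\le N_0$, so $\max\{N_0,Z(t-r)\}$ is feasible for $u_r$. Its exit value $q(t-r)^+$ is the largest that $u_r$ allows. Hence
\begin{equation}\label{eq:lower}
N^r(t)\ge Z(t-r),\qquad N^r(L,t)=q(t-r)^+\qquad(r\ge r_0).
\end{equation}
In terms of the density, this gives
\begin{equation}\label{eq:mass}
\int_\xi^L\big(\rho(z,t)-\rho_d(z)\big)\,dz\ge0\qquad\text{for all }\xi\text{ and all }t\ge r\ge r_0 .
\end{equation}
The closure thus removes the shortage of vehicles on every stretch that ends at the exit.

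\begin{lemma}\label{lem:fan}
Let $r\ge0$.
\begin{itemize}
\item[(i)] For $t\ge r$, the control $u_r$ gives $\rho(t)\le F(t-r)$. If $\rho(r)=\rho_{max}$, every control gives $\rho(t)\ge F(t-r)$ on $\{\sigma_q>t-r\}$.
\item[(ii)] If $\rho_0=\rho_{max}$, the count under $u_r$ is
\[
J_r(\xi,t)=q(t-r)^++\int_\xi^LF(z,t-r)\,dz .
\]
\item[(iii)] For any $\rho_0$, if $\Nop(L,t)\ge q(t-r)$ for all $t\le T$, then $N^r=\min\{\Nop,J_r\}$ for $t\le T$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\kappa=\kappa(\xi,t-r)$. For the first bound, use Lemma~\ref{lem:order}(i) with rational $k\uparrow\kappa$. If $\sigma_q(\xi)>t-r$, then $\kappa<q$, and Lemma~\ref{lem:order}(ii) with rational $k\downarrow\kappa$ gives the second bound.

(ii) Here $r_0=0$, so \eqref{eq:lower} gives the exit value. For $t\le r$ we have $N_0\le N^r(t)\le N^r(L,t)+\int_\xi^L\rho_{max}=N_0$, so the jam persists. For $t\ge r$, part (i) gives $\rho(t)=F(t-r)$ on $\{\sigma_q>t-r\}$. The complement is an interval ending at $L$, on which $\rho(t)\le F(t-r)=\rho_d$. There \eqref{eq:mass} forces equality.

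(iii) This is an instance of Newell's minimum principle \cite{New}. Monotonicity in $u$ and $N_0$ gives $N^r\le\min\{\Nop,J_r\}$. For $t\le T$ the minimum has exit value $q(t-r)^+$, so it is feasible for $u_r$. This gives the reverse inequality.
\end{proof}

\begin{theorem}\label{th:conv}
Assume (A1)--(A3), with $0\le\epsilon<C$. In (a) and (b), let $\rho_0$ be arbitrary, apply $u_r$ with $r\ge r_0$, and let $t\ge r$.
\begin{itemize}
\item[(a)] We have $\|\rho(t)-\rho_d\|_1\le2E_1(t-r)$. Hence $\rho(t)\to\rho_d$ in $L_p$ for all $p<\infty$. If $\tau<\infty$, in particular if $\epsilon>0$, then $\rho(t)=\rho_d$ for $t\ge r+\tau$.
\item[(b)] If $\rho_0\ge\rho_d$, then $r_0=0$ and $\rho_d\le\rho(t)\le F(t-r)$. For general $\rho_0$,
\[
\rho(t)=F(t-r)\qquad\text{whenever}\qquad E_1(t-r)\le q(r-r_0).
\]
This condition holds for all large $t$ if $r>r_0$, and for all $t\ge r$ if $r\ge\rjam$.
\item[(c)] If $\rho_0=\rho_{max}$, every control gives $|\rho(t)-\rho_d|\ge F(t)-\rho_d$ for all $t\ge0$.
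\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:mass} and Lemma~\ref{lem:fan}(i),
\[
\|\rho(t)-\rho_d\|_1=2\int_0^L(\rho(t)-\rho_d)^+-\int_0^L(\rho(t)-\rho_d)\le2E_1(t-r).
\]
The other claims follow from the properties of $E_1$ and from $|\rho-\rho_d|\le R$.

(b) The first claim combines Lemma~\ref{lem:order}(iii) and Lemma~\ref{lem:fan}(i). For the second, \eqref{eq:lower} gives $\Nop(t)\ge N^{r_0}(t)\ge Z(t-r_0)$ at all times, so Lemma~\ref{lem:fan}(iii) applies for every $T$. Under the stated condition,
\[
J_r(t)\le Z(t-r)+E_1(t-r)\le Z(t-r_0)\le\Nop(t),
\]
and therefore $N^r(t)=J_r(t)$. Finally, $E_1(t-r)\le E_1(0)=q(\rjam-\rtop)\le q(\rjam-r_0)$.

(c) On $\{\sigma_q>t\}$ this is Lemma~\ref{lem:fan}(i). Elsewhere $F(t)=\rho_d$.
\end{proof}

Thus every $u_r$ with $r\ge\rtop$ achieves the convergence required in Problem~\ref{pr:1}. The best worst-case $L_p$ error at a time $t\ge\rjam$ lies between $E_p(t)$ and $E_p(t-\rjam)$. For the congested initial states of \cite{TCD} no closure is needed, even at $\epsilon=0$.

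We now evaluate $E_2$ at maximal throughput. The symbol $\asymp$ denotes equality up to positive constant factors. The exponential case parallels the exponential convergence of the Lax--Oleinik semigroup when the Aubry set consists of hyperbolic fixed points \cite{ISM}.

\begin{corollary}\label{cor:rates}
Assume (A1)--(A3) with the FD \eqref{eq:green} and $\epsilon=0$, and let $h=\phi_{max}-C$. In (a)--(c), suppose that $h(\xi)\asymp|\xi-\xi^*|^\gamma$ on $[0,L]$, with $0<\xi^*<L$. As $t\to\infty$:
\begin{itemize}
\item[(a)] If $0<\gamma<2$, then $\tau<\infty$ and $E_2(t)=0$ for $t\ge\tau$.
\item[(b)] If $\gamma=2$ and $v_{max}$, $\rho_{max}$ are $C^3$ near $\xi^*$, then $E_2(t)\asymp e^{-\mu t}$, where $\mu^2=2v_{max}(\xi^*)\,\phi_{max}''(\xi^*)/\rho_{max}(\xi^*)$.
\item[(c)] If $\gamma>2$, then $E_2(t)\asymp t^{-(\gamma+1)/(\gamma-2)}$.
\item[(d)] If instead $h$ vanishes on an interval of positive length, then $E_2(t)\asymp1/t$.
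\end{itemize}
\end{corollary}

\begin{proof}
Put $b=2\sqrt{v_{max}/\rho_{max}}\asymp1$ and $\delta=C-\kappa(\xi,t)$. Solving \eqref{eq:green} gives
\begin{equation}\label{eq:explicit}
c_{C-\delta}=b\sqrt{h+\delta},\qquad F-\rho_d=\frac2b\big(\sqrt{h+\delta}-\sqrt h\big)\asymp\frac{\delta}{\sqrt{h+\delta}}\le\sqrt\delta ,
\end{equation}
where the quotient is read as $0$ if $\delta=0$. The function $\delta$ is nonincreasing in $\xi$ and tends to zero uniformly as $t\to\infty$. For large $t$, it solves $\sigma_{C-\delta}(\xi)=t$ wherever $\sigma_C(\xi)=\infty$. Write $z=\xi-\xi^*$.

(a) The function $1/c_C\asymp|z|^{-\gamma/2}$ is integrable.

(b) With $a^2=2\delta/h''(\xi^*)$, Taylor's formula gives $c_{C-\delta}=\mu\sqrt{z^2+a^2}\,(1+O(|z|))$ near $\xi^*$. Hence $\mu/c_{C-\delta}=(z^2+a^2)^{-1/2}+O(1)$ on $[0,L]$, uniformly in $\delta$. For $z\le0$, integration gives
\[
\mu t=\log\frac{|z|+a}{a^2}+O(1),\qquad\text{so}\qquad F-\rho_d\asymp\frac{a^2}{|z|+a}\asymp e^{-\mu t}.
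\]
For $z>0$, \eqref{eq:explicit} bounds $F-\rho_d$ by a multiple of $\sqrt{\delta(\xi^*,t)}\asymp e^{-\mu t}$.

(c) For $z\le0$ we have $t\asymp\delta^{1/\gamma-1/2}$, so $\delta\asymp\delta_t:=t^{-2\gamma/(\gamma-2)}$. For $z>0$, monotonicity gives $\delta=O(\delta_t)$. Since $F-\rho_d$ increases with $\delta$,
\[
E_2(t)^2\asymp\delta_t^2\int_0^L\frac{d\xi}{|z|^\gamma+\delta_t}\asymp\delta_t^{1+1/\gamma}.
\]

(d) Between the entry and the midpoint of the interval, $t\asymp\delta^{-1/2}$. So $F-\rho_d=O(1/t)$ everywhere, and $F-\rho_d\asymp1/t$ on the first half of the interval.
\end{proof}

\subsubsection{Minimum time}

\begin{pr}
Given $\rho_0$ and $D_{in}$, find the least $T$ for which some measurable control gives $\rho(T)=\rho_d$, and find such a control.
\end{pr}

\begin{theorem}\label{th:time}
Assume (A1)--(A3), with $0\le\epsilon<C$, and let $\rho_0$ be arbitrary.
\begin{itemize}
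\item[(a)] If some control reaches $\rho_d$ in finite time, then a minimum time exists. It is attained by one of the controls $u_r$, which keeps the state at $\rho_d$ afterwards.
\item[(b)] Suppose that $\epsilon>0$ and that $\Phi(\xi,\cdot)$ is differentiable at $\rho_d(\xi)$ for a.e.\ $\xi$. Let
\begin{equation}\label{eq:Tstar}
T^*=\min\Big\{T\ge\tau:\ \Nop(\xi,T)\ge q\tau+\int_\xi^L\rho_d\ \text{ for all }\xi\in[0,L]\Big\}.
\end{equation}
Then $u_{T^*-\tau}$ is time-optimal. The minimum time equals $T^*$, except that it may be smaller when $T^*=\tau$ and $\rho_0=\rho_d$ on an interval ending at the exit.
\item[(c)] If $\tau<\infty$, the control $u_{\rtop}$ gives $\rho(t)=\rho_d$ for all $t\ge\Ttop$, where
\begin{equation}\label{eq:Ttop}
\Ttop=\rtop+\tau=\int_0^L\Big(\frac{\rho_d(\xi)}{q}+\frac1{c_q(\xi)}\Big)\,d\xi .
\end{equation}
Conversely, suppose that $\phi_{max}(0+)>q$, which is automatic if $\epsilon>0$. Then for $\rho_0=0$ and $D_{in}\equiv q$, no control reaches $\rho_d$ before $\Ttop\in(0,\infty]$.
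\end{itemize}
\end{theorem}

\begin{proof}
Suppose that a control $u$, with count $N$, gives $\rho(T)=\rho_d$. Then $N(T)=Z(T-s)$ for some real $s$, and $s\le T$ because $N(L,T)\ge0$. We keep this notation throughout.

(a) By \eqref{eq:forw},
\begin{equation}\label{eq:exit}
N(L,t)\ge q(t-s)\qquad\text{for }(T-\tau)^+\le t\le T .
\end{equation}
If $T\le\tau$, taking $t=0$ shows that $s\ge0$. In every case, therefore,
\begin{equation}\label{eq:r}
r=\max\{s,\,T-\tau\}
\end{equation}
lies in $[0,T]$. From \eqref{eq:exit} and $N\ge0$ we get
\begin{equation}\label{eq:cond1}
\Nop(L,t)\ge N(L,t)\ge q(t-r)^+\qquad\text{for }t\le T .
\end{equation}
By Lemma~\ref{lem:fan}(iii), $N^r=\min\{\Nop,J_r\}$ up to time $T$. We claim that
\begin{equation}\label{eq:cond2}
\min\{\Nop(T),J_r(T)\}=Z(T-r).
\end{equation}
The left side is at least the right side, because $\Nop(T)\ge Z(T-s)\ge Z(T-r)$ and $F\ge\rho_d$. If $r=T-\tau$, then $J_r(T)=Z(T-r)$, which gives equality. Otherwise $r=s$. By \eqref{eq:cond1}, $\max\{N,N^r\}$ has the same exit values as $N$, so it is feasible for $u$ up to time $T$. Hence $N^r(T)\le N(T)=Z(T-r)$, and \eqref{eq:cond2} holds again.

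So $u_r$ reaches $\rho_d$ at time $T$. Continuing $N^r$ by $Z(t-r)$ after $T$ gives a feasible function, so $N^r(t)\ge Z(t-r)$ for $t\ge T$. The reverse inequality follows from \eqref{eq:back}. The state therefore stays at $\rho_d$.

By this argument and Lemma~\ref{lem:fan}(iii), $\rho_d$ is reachable at time $T$ if and only if some $r\in[0,T]$ satisfies \eqref{eq:cond2} and $\Nop(L,t)\ge q(t-r)$ for $t\le T$. These conditions are closed in $(r,T)$, since $J_r(t)=J_0((t-r)^+)$ is continuous. Hence the least $T$ is attained.

(b) \emph{Step 1: sufficiency.} The condition in \eqref{eq:Tstar} reads $\Nop(T)\ge Z(\tau)$. By \eqref{eq:lower} it holds at $T=\tau+r_0$, so $T^*$ is well defined. Put $r^*=T^*-\tau$. Applying \eqref{eq:forw} to $\Nop$ gives $\Nop(L,t)\ge q(t-r^*)$ for $r^*\le t\le T^*$, and this is trivial for $t<r^*$. Lemma~\ref{lem:fan}(iii) now gives $N^{r^*}(T^*)=\min\{\Nop(T^*),Z(\tau)\}=Z(\tau)$. Thus $u_{r^*}$ reaches $\rho_d$ at time $T^*$.

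\emph{Step 2: the final state determines its past.} This step takes the place of the backward characteristics used in attainability results such as \cite{AM}. Let $w=N-Z_q$ and $M=-qs$, so that $w(T)\equiv M$. We claim that $w\equiv M$ on
\[
\Delta=\{(\xi,t)\in[0,L]\times[0,T]:\ t-\sigma_q(\xi)\ge T-\tau\}.
\]
We may assume $T>0$. The $q$-characteristic from a point of $\Delta$ stays on the road until time $T$, so $w\ge M$ on $\Delta$ by Lemma~\ref{lem:char}.

Suppose that $w>M$ at an interior point $(\xi_0,t_0)$ of $\Delta$, and put $\zeta=t_0-\sigma_q(\xi_0)$. For small $a>0$, the strip
\[
\Sigma=\{(\xi,t):\ t_0\le t\le T,\ |t-\sigma_q(\xi)-\zeta|\le2a\}
\]
lies in $\Delta$, avoids the entry and the exit, and has $w>M$ on its closed base $t=t_0$. For $0<\lambda<\min\{q,\epsilon/2\}$, consider the subsolution
\[
\Psi=M+\lambda a+\min\{Z_{q+\lambda}-\lambda\zeta,\ Z_{q-\lambda}+\lambda\zeta\}.
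\]
The quotients $(\rho^+_{q\pm\lambda}-\rho_d)/\lambda$ are bounded in absolute value by $2R/\epsilon$, by \eqref{eq:speed}. By the differentiability assumption they tend to $\mp1/c_q$ a.e.\ as $\lambda\to0$. Dominated convergence gives, uniformly on $\Sigma$,
\[
\Psi-Z_q=M+\lambda\big(a-|t-\sigma_q(\xi)-\zeta|\big)+o(\lambda).
\]
For small $\lambda$, we thus have $\Psi<N$ on the base and on both lateral sides of $\Sigma$. We also have $\Psi>N$ at the point of its top where $T-\sigma_q(\xi)=\zeta$. Replacing $N$ by $\max\{N,\Psi\}$ in $\Sigma$ gives a function that is feasible up to time $T$ and exceeds $N$ at that point. This contradicts Lemma~\ref{lem:exist}. So $w=M$ in the interior of $\Delta$, and on all of $\Delta$ by continuity.

\emph{Step 3: necessity.} If $T\ge\tau$, then $(L,T-\tau)\in\Delta$, so $0\le N(L,T-\tau)=q(T-\tau-s)$. Hence $\Nop(T)\ge Z(T-s)\ge Z(\tau)$, which means that $T\ge T^*$.

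If $T<\tau$, then $\Delta$ contains a segment $[y,L]\times\{0\}$ with $y<L$. Thus $\rho_0=\rho_d$ on $[y,L]$, and $s=0$. Now \eqref{eq:r} gives $r=0$, and by (a) the count under $u_0$ equals $Z(t)$ for $t\ge T$. It follows that $\Nop(\tau)\ge Z(\tau)$, so $T^*=\tau$ and $r^*=0$. In both cases $u_{r^*}$ reaches $\rho_d$ no later than $u$.

(c) The first claim is Theorem~\ref{th:conv}(a). For the second, let $\rho_0=0$ and $D_{in}\equiv q$, and take $r$ from \eqref{eq:r}. Since $\Nop(0,T)\le qT$, evaluating \eqref{eq:cond2} at $\xi=0$ gives $r\ge\rtop$. The free-flow function $qt-\int_0^\xi\rho_q^-$ is feasible for the open exit, and $\rho_q^-<\rho_d$ near the entry. For $\xi>0$, therefore,
\[
\Nop(\xi,T)\ge qT-\int_0^\xi\rho_q^->qT-\int_0^\xi\rho_d=Z_q(\xi,T-\rtop)\ge Z_q(\xi,T-r).
\]
Then \eqref{eq:cond2} forces $J_r(T)=Z(T-r)$, that is, $F(T-r)=\rho_d$. Hence $T\ge r+\tau\ge\Ttop$.
\end{proof}

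For $\epsilon>0$, the differentiability required in (b) holds for Greenshields and triangular FDs. Formula \eqref{eq:Tstar} needs only one run of the uncontrolled system. Under the hypotheses of \cite{TCD}, where $\rho_0>\rho_d$, it shows that the constant control is time-optimal and that the minimum time is exactly $\tau$. In \eqref{eq:Ttop}, $q/\rho_d$ is the vehicle speed at the target. So $\Ttop$ is the time for a vehicle to cross the area and for a wave to travel back.

From other initial states, the constant control can be much slower.

\begin{proposition}\label{prop:slow}
Assume (A1)--(A3), let $\rho_0=\rho_q^-$ and apply $u\equiv q$. For any bottleneck $\xi^*$,
\[
\|\rho(t)-\rho_d\|_1\ge G-\epsilon t,\qquad G=\int_{\xi^*}^L(\rho_q^+-\rho_q^-).
\]
If $\phi_{max}>C$ on an interval downstream of $\xi^*$, then $G$ has a positive lower bound independent of $\epsilon$.
\end{proposition}

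\begin{proof}
The function $N_0+qt$ is feasible, so $N(L,t)=qt$. Also $N(\xi^*,t)\le N_0(\xi^*)+Ct$. Subtracting gives $\int_{\xi^*}^L\rho(t)\le\int_{\xi^*}^L\rho_q^-+\epsilon t$, which implies the bound. Finally, $G$ is nondecreasing in $\epsilon$, and $\rho_C^+>\rho_C^-$ wherever $\phi_{max}>C$.
\end{proof}

On such a road the constant control needs at least the time $G/\epsilon$, and it does not converge to $\rho_d$ if $\epsilon=0$. By contrast, for the Greenshields FD, \eqref{eq:explicit} gives $\Ttop=O(\epsilon^{-1/2})$ as $\epsilon\to0$. This improves to $O(\log(1/\epsilon))$ for the bottleneck of Corollary~\ref{cor:rates}(b), and to $O(1)$ for that of Corollary~\ref{cor:rates}(a).

\subsection{Coordinate transformation}\label{sec:coord}

For curved flow lines we use the coordinates of \cite{TCD}:
\[
d\xi=\alpha\,(\cos\theta\,dx+\sin\theta\,dy),\qquad d\eta=\beta\,(-\sin\theta\,dx+\cos\theta\,dy).
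\]
We assume that they are global coordinates on $\mathcal D$, that each flow line becomes one segment, and that the integrating factors $\alpha$, $\beta$ are bounded above and away from zero. Dividing densities by $\alpha\beta$ and flows by $\beta$ turns \eqref{eq:2d} into \eqref{eq:1d} on each line \cite[Section~III-B]{TCD}. The $L_2$ norms in the two sets of variables are equivalent. Vehicle speeds, wave speeds and arc length are all multiplied by $\alpha$, so $\tau$ and $\Ttop$ keep their meaning as physical travel times.

\begin{corollary}\label{cor:2d}
In these coordinates, assume (A1)--(A3) on every line, with a common $\epsilon\ge0$ and with $L$, $R$ and $1/q$ bounded uniformly in $\eta$. Consider jointly measurable data and solutions, and take norms over $\mathcal D$ in the variables $(\xi,\eta)$.
\begin{itemize}
\item[(a)] The controls $u_{\rtop(\eta)}$ give $\|\rho(t)-\rho_d\|_{L_2(\mathcal D)}\to0$ for every initial state.
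\item[(b)] If $\epsilon>0$, this error vanishes from the finite time $\operatorname{ess\,sup}_\eta\Ttop(\eta)$ on. No smaller time can be guaranteed for all initial states and all demands satisfying (A3), even by controls that depend on them.
\item[(c)] Let $\mathcal E(t)=\|F(t)-\rho_d\|_{L_2(\mathcal D)}$ and $\bar r=\sup_\eta\rjam(\eta)$. For $t\ge\bar r$, the controls $u_{\rjam(\eta)}$ give an error of at most $\mathcal E(t-\bar r)$ from every initial state. From the full jam, every control gives an error of at least $\mathcal E(t)$.
\end{itemize}
\end{corollary}

\begin{proof}
The lines evolve independently. Part (a) follows from Theorem~\ref{th:conv}(a) and dominated convergence in $\eta$. Part (b) follows from Theorem~\ref{th:time}(c) and the bound $\Ttop\le LR(1/q+1/\epsilon)$. For (c), integrate Theorem~\ref{th:conv}(b) and (c) over $\eta$, and use that $F$ is nonincreasing in time.
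\end{proof}

\section{Numerical example}

\subsection{Urban area}

Consider an area crossed by identical straight flow lines of length $1$ km, with the FD \eqref{eq:green} and $v_{max}=30$ km/h. On each line $\rho_{max}=320$ veh/km, except on a bridge between $0.4$ and $0.6$ km, where $\rho_{max}=160$ veh/km. Thus $C=1200$ veh/h. With $\omega=\sqrt{1-q/\phi_{max}}$, we have $\rho_q^\pm=\rho_{max}(1\pm\omega)/2$ and $c_q=v_{max}\omega$. The values below come from these formulas, not from a simulation.

\subsection{Result}

The table gives times in minutes. The last column is the lower bound of Proposition~\ref{prop:slow} for the constant control, with $\xi^*=0.4$ km, rounded down.
\begin{center}
\begin{tabular}{c|ccc|c}
$\epsilon$ (veh/h) & $\rtop$ & $\tau$ & $\Ttop$ & $G/\epsilon$\\ \hline
48 & 12.5 & 4.2 & 16.7 & 123\\
12 & 11.9 & 6.3 & 18.2 & 470\\
3 & 11.8 & 10.3 & 22.1 & 1844
\end{tabular}
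\end{center}
At $99\%$ of the capacity, the one-switch control reaches the target from every initial state within $18.2$ minutes. The constant control needs more than $7.8$ hours from the free-flow state. At $\epsilon=0$, starting from free flow, it leaves a permanent shortage of more than $90$ vehicles per line. A closure of $12$ minutes instead gives convergence from every initial state, with an $L_2$ error of order $1/t$. No control improves this order from the full jam.

\section{CONCLUSIONS}

For concave, piecewise continuous FDs and sufficient demand, one closure of the exit extends the control of \cite{TCD} to all initial states and to the exact maximal throughput. The resulting one-parameter family contains a time-optimal control whenever the target is reachable. For $\epsilon>0$, a member computed from the network alone attains the optimal worst-case time. For $\epsilon=0$, the optimal worst-case decay is given, up to a time shift, by the explicit profile \eqref{eq:fan}. The proofs use the concavity of the FD, exact knowledge of it, and the independence of the flow lines. Non-concave FDs and multi-directional traffic are not covered.

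\end{document}
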